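# Federated Least Squares with Renewed Importance Weights: The Exact Convergence Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In importance sampling federated learning (ISFL), each client resamples its classes with weights that are recomputed every round and kept above a floor $\varpi$. We ask what this floor guarantees about the final model, and we answer the question for least squares. Suppose that resampling amplifies a local loss by at most a factor $W$, and let $r=\varpi/W$. When the data can be fitted exactly, the worst-case loss after $T$ rounds is $\Theta(T^{-\alpha})$, where
$$\alpha=\frac{4\sqrt r}{(1+\sqrt r)^2}.$$
The upper bound holds for every weighting rule, label skew and number of local steps. When the data cannot be fitted exactly, a run started at the global minimizer can multiply the loss by $\Theta(T^{1-\alpha})$, and by no more. Polynomial growth already occurs with two classes, and also with weights arbitrarily close to one. Averaging a constant fraction of the rounds removes it.

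## I. Introduction

### A. Background

Federated averaging alternates local training with averaging of the clients' models [2]. Under label skew, the clients hold the same classes in different proportions, and their models drift apart. Zhu, Shi, Fan, Peng and Letaief [1] proposed ISFL to counter this drift. Each client resamples its classes, and a water-filling rule renews the sampling weights after every aggregation. A floor $\varpi$ on the weights keeps every class in use.

### B. Motivation

The convergence theorem of [1] bounds an average over a period with fixed weights. The algorithm, however, keeps changing the weights and returns its last model. The floor is the only constraint that ties all rounds to one objective.

For least squares, a fixed feasible weighting costs only a constant factor. This leads to our question: *if every weighting is harmless on its own, how harmful can a sequence of them be?*

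A change of weights can move error from a flat direction of the loss into a steep one, where the same displacement costs more. Such transfers can be repeated on shorter and shorter time scales. We determine how fast their effect can accumulate.

### C. Related Work

Rizk et al. [3] study federated importance sampling with corrections that keep the gradients unbiased. ISFL makes no such correction, so its training objective changes from round to round.

For a fixed sampling law, last-iterate bounds were obtained in [5], [6] through the moving comparators of Zamani and Glineur [4], and were sharpened in [7], [8]. In particular, Schliserman and Koren [8] prove the rate $O(1/T)$ for quadratics with a common minimizer. The closest argument that tolerates changing weights is [5, Sec. 2.2, step (ii)]. Carried over to our recursion, it gives the exponent $2r/(1+r)$. Our exponent is larger for every $r\in(0,1)$, has order $\sqrt r$ for small $r$, and is optimal.

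Evron et al. [9] show that adversarially ordered regression tasks can cause arbitrarily slow convergence. Their setting has no floor.

In continuous time, our problem concerns symmetric forms that vary roughly in time. Maximal regularity is known to fail for rough time dependence [10], [11]. Power-weighted estimates [12] and self-similar counterexamples [11] are familiar there, and both ideas guide our proofs. We are not aware of the exponent $\alpha$ in that literature. We also use sector constraints [13], Thompson's metric [14], and the laminates of homogenization theory [15].

### D. Contributions & Paper Organization

- We prove a last-iterate bound with exponent $\alpha$ and an absolute constant, for arbitrary weights and label skew.
- We match it up to a constant, with and without a zero-loss model.
- We approach the exponent with a number of classes independent of $T$. When the weights are also capped, we determine the exponent within a factor of two.
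- We give an output rule that restores the rate of fixed weights.

Section II sets up the model and Section III states the theorems. Section IV discusses algorithm design, Section V evaluates the exponents, and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries and Framework

### A. Local Importance Sampling

There are $K$ clients and $C$ classes. Class $i$ has loss $\ell_i$, and we write $\ell_q=\sum_iq_i\ell_i$. Client $k$ has label distribution $p^k$ and aggregation weight $\pi_k\ge0$, with $\sum_k\pi_k=1$. The global loss is $\ell=\ell_p$, where $p=\sum_k\pi_kp^k$.

In round $t$, client $k$ chooses probabilities $q_i^{k,t}=w_i^{k,t}p_i^k$ subject to the constraints of [1]:
$$\sum_iq_i^{k,t}=1,\qquad w_i^{k,t}\ge\varpi,\qquad 0<\varpi<1.\tag{1}$$
The choice may depend on the whole history. Starting from $\theta_{t-1}$, the client takes $E$ steps
$$\theta\leftarrow\theta-\eta\nabla\ell_{q^{k,t}}(\theta).\tag{2}$$
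This is update (6) of [1]. The $\pi$-average of the resulting models is $\theta_t$.

### B. Assumptions and Notation

**Assumption 1 (Least squares).** Each class loss has the form $\ell_i(\theta)=\frac12\|X_i\theta-y_i\|^2$, with $\|X_i\|^2\le L$.

**Assumption 2 (Bounded amplification).** There is $W\ge1$ such that $\ell_{q^{k,t}}\le W\ell_{p^k}$ pointwise, for all $k$ and $t$.

Assumption 2 holds if the weights are capped by $W$, but it does not need a cap. Say that an instance has *leverage at most $\Lambda$* if $\ell_i\le\Lambda\ell_{p^k}$ whenever $p_i^k>0$. Every instance has finite leverage, since the largest value of $1/p_i^k$ qualifies. The constraints (1) then give Assumption 2 with
$$W=\varpi+(1-\varpi)\Lambda.\tag{3}$$

Throughout, we use
$$r=\frac\varpi W,\qquad \gamma=\gamma(r)=\Big(\frac{1-\sqrt r}{1+\sqrt r}\Big)^2,\qquad\alpha=1-\gamma,\qquad h=\eta EW.$$
Our benchmark is
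$$\mathcal R_T=\min_z\Big\{\ell(z)+\frac{\|\theta_0-z\|^2}{hT}\Big\}.$$
With fixed weights and $hL\le1/4$, one has $\ell(\theta_T)=O(\mathcal R_T/r)$; see Appendix A-C.

## III. Theoretical Results

### A. Convergence under Arbitrary Weights

**Theorem 1 (Convergence).** Under Assumptions 1 and 2, let $hL\le1/4$. For every sequence of weights satisfying (1) and every $T\ge1$,
$$\ell(\theta_T)\le84\,T^{\gamma}\,\mathcal R_T.$$
In particular, if $\ell(\theta^*)=0$, then $\ell(\theta_T)\le84\|\theta_0-\theta^*\|^2/(hT^\alpha)$.

The proof is in Appendix A.

**Remark 1 (Scope of the bound).** The bound does not depend on the dimension, the smallest curvature or the dissimilarity between clients. Local steps leave the exponent unchanged because they never widen the ratio between two Hessians (Lemma 1).

### B. Optimality of the Exponent

Call an instance *admissible* if it satisfies Assumption 1 with $hL\le1/4$ and every $p^k$ is uniform. The lower bounds thus need no label skew. They hold for all $\eta$, $E$ and $K$, with constants independent of these three parameters. The instances depend on $T$.

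**Theorem 2 (Matching lower bound).** Fix $\varpi\in(0,1)$ and $\Lambda>1$, and define $W$ by (3). There is $c>0$ such that, for all large $T$, each of the following holds for some admissible instance of leverage at most $\Lambda$ and some weights satisfying (1).

(a) The loss has a unique zero $\theta^*\ne\theta_0$, and $\ell(\theta_T)\ge c\,\|\theta_0-\theta^*\|^2/(hT^\alpha)$.

(b) The starting point minimizes $\ell$, and $\ell(\theta_T)\ge c\,T^\gamma\ell(\theta_0)>0$.

The proof is in Appendix B. It uses order $T$ classes. The next theorem removes this dependence and also treats capped weights.

**Theorem 3 (A fixed number of classes).** Consider either of the following settings.

(a) The leverage is at most a given $\Lambda>1$, $W$ is given by (3), and $0<g<\gamma$.

(b) All weights lie in $[\varpi,2-\varpi]$, $W=2-\varpi$, and $0<g<\gamma^2$.

There are $C$ and $c>0$, independent of $T$, with the following property. For all large $T$, some admissible instance with $C$ classes and a unique zero $\theta^*\neq\theta_0$ admits a run with
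$$\ell(\theta_T)\ge c\,T^{g}\,\frac{\|\theta_0-\theta^*\|^2}{hT}.$$
The dimension and the number of weight changes are both $O(\log T)$.

The proof is in Appendix C.

**Remark 2 (Capped weights).** In setting (b), the optimal convergence exponent lies between $\alpha$ and $1-\gamma^2=\alpha(2-\alpha)$. It therefore has order $\sqrt\varpi$ as $\varpi\to0$. It is also strictly below one, however narrow the band of weights is.

**Remark 3 (Matrix form).** The core of Theorems 1 and 2 is a statement about matrix products:
$$\sup\big\|H^{1/2}(I-B_T)\cdots(I-B_1)\big\|^2=\Theta_r(T^{-\alpha}).$$
The supremum is over all dimensions and all symmetric matrices with $0\preceq H\preceq I/4$ and $rH\preceq B_t\preceq H$.

## IV. Algorithm Designs

### A. A Safe Output Rule

Run ISFL unchanged, and let the server return the mean $\hat\theta_m$ of the last $m$ global models. This needs one extra stored vector and no extra communication.

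**Corollary 1.** Under the conditions of Theorem 1, for $1\le m\le T$,
$$\ell(\hat\theta_m)\le\frac{240}{r}\Big(\frac Tm\Big)^\gamma\mathcal R_T.$$

Taking $m=\lceil T/2\rceil$ recovers the guarantee of fixed weights.

### B. Practical Issues

The water-filling rule does not exclude our schedules. Algorithm 1 of [1] takes class Lipschitz constants $L_i$ as input. It moves from $p$ in the direction with entries $1-CL_i^2/\sum_jL_j^2$ until a class reaches the floor.

Let $p^k=p$, and let $q$ be any feasible vector with a class at the floor. For small $\delta>0$, the numbers
$$L_i=2L\sqrt{1-\delta(q_i-p_i)}$$
are valid Lipschitz constants. They give the direction $\delta(q-p)$, so the rule returns exactly $q$. Every vector $q\neq p$ in our constructions has a class at the floor. Arbitrarily small fluctuations of the inputs can therefore select these vectors. We do not claim that the empirical estimator of [1] produces such fluctuations.

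The lower bounds also hold in expectation for unbiased mini-batch gradients. Our schedules are fixed in advance and the gradients are affine, so the mean iterate follows (2). Jensen's inequality then applies.

## V. Evaluation of the Exponents

### A. Numerical Values

The experiments in [1] found similar performance for $\varpi=0.01$ and $\varpi=0.05$. Table I shows that the worst-case exponents differ by a factor of about two.

**Table I. Convergence exponents, with $W$ given by (3).**

| $\Lambda$ | $\varpi$ | $2r/(1+r)$ | Exact exponent $\alpha$ |
|---|---|---|---|
| 2 | 0.01 | 0.010 | 0.247 |
| 2 | 0.05 | 0.050 | 0.476 |
| 2 | 0.5 | 0.500 | 0.928 |
| 10 | 0.01 | 0.002 | 0.119 |
| 10 | 0.05 | 0.010 | 0.252 |
| 10 | 0.5 | 0.167 | 0.712 |

### B. An Example with Two Classes

Take two balanced classes and $\varpi=0.01$. The leverage is at most $2$, so we may take $r=1/199$. Let $1/s$ be a large integer and put $s_j=s\,30^{j-J}$. For a model $x=(x_0,\dots,x_J)$, with $x_{J+1}=0$, define
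$$\ell_i(x)=\frac1{\eta E(2-\varpi)}\sum_{j\equiv i\ (\mathrm{mod}\ 2)}s_j(x_j-x_{j+1})^2.$$
Start from $(1,0,\dots,0)$. For $j=0,\dots,J-1$, spend $1/s_j$ rounds with the class of parity $j+1$ at the floor.

Every local step is a matrix with nonnegative entries. In stage $j$, its block on $\{j,j+1\}$ has off-diagonal entries $s_j/E$ and diagonal entries at least $1-(1+30r)s_j/E$. The fraction of $x_j$ passed to $x_{j+1}$ during the stage is therefore at least
$$\tfrac12\Big[\big(1-30r\tfrac{s_j}E\big)^{E/s_j}-\big(1-(2+30r)\tfrac{s_j}E\big)^{E/s_j}\Big].$$
As $s\to0$, this tends uniformly to $\frac12e^{-30r}(1-e^{-2})>0.37$.

Fix $s$ accordingly. At the end $x_J\ge0.37^J$, so the loss has grown by a factor of at least $(30\cdot0.37^2)^J\ge4^J$. The run has $T\le2\cdot30^J/s$ rounds. Hence
$$\ell(\theta_T)\ge c\,T^{0.4}\,\ell(\theta_0).$$

## VI. Conclusion

For least squares, renewing the importance weights costs the final model a factor $\Theta(T^\gamma)$ in the worst case. The exponent is determined by the floor and the leverage, and averaging removes the cost.

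We have not determined the exact exponent under a cap on the weights, or for a prescribed small number of classes. Extending Theorem 1 to mini-batch gradients is also open.

## References

[1] Z. Zhu, Y. Shi, P. Fan, C. Peng, and K. B. Letaief, "ISFL: Federated learning for non-i.i.d. data with local importance sampling," arXiv:2210.02119.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] E. Rizk, S. Vlaski, and A. H. Sayed, "Federated learning under importance sampling," *IEEE Trans. Signal Process.*, 2022.

[4] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134.

[5] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2507.11274.

[6] G. Garrigos, D. Cortild, L. Ketels, and J. Peypouquet, "Last-iterate complexity of SGD for convex and smooth stochastic problems," arXiv:2507.14122.

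[7] M. Dereziński and X. Dong, "Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size," arXiv:2604.09909.

[8] M. Schliserman and T. Koren, "Near-optimal last-iterate convergence of SGD in the smooth interpolation regime," arXiv:2610.25469.

[9] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" *COLT*, 2022.

[10] S. Fackler, "J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms," *Ann. Inst. H. Poincaré C*, 2017.

[11] S. Bechtel, C. Mooney, and M. Veraar, "Counterexamples to maximal regularity for operators in divergence form," *Arch. Math.*, 2024.

[12] P. Auscher and A. Axelsson, "Remarks on maximal regularity," in *Parabolic Problems*, Birkhäuser, 2011.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

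[14] A. C. Thompson, "On certain contraction mappings in a partially ordered vector space," *Proc. Amer. Math. Soc.*, 1963.

[15] G. W. Milton, *The Theory of Composites*. Cambridge Univ. Press, 2002.

[16] R. Bhatia, *Matrix Analysis*. Springer, 1997.

## Appendix A. Proof of the Convergence Theorem

### A. Proof Preparations

Put $\phi=(1+\sqrt r)^2/2\in(\frac12,2)$ and $\beta=(1+\gamma)/2=1-\alpha/2$. Then $\beta\phi=(1+r)/2$ and $\sqrt\gamma\,\phi=(1-r)/2$. Hence, with $G=\phi H$,
$$rH\preceq B\preceq H\iff\pm(B-\beta G)\preceq\sqrt\gamma\,G.\tag{4}$$

The first lemma says that local training is nonexpansive in Thompson's metric.

**Lemma 1.** Let $F(X)=I-(I-X)^E$ and $\lambda\ge1$. If $0\preceq X_0,X_1\preceq I$ and $\lambda^{-1}X_0\preceq X_1\preceq\lambda X_0$, then
$$\lambda^{-1}F(X_0)\preceq F(X_1)\preceq\lambda F(X_0).$$

*Proof.* Restrict to the common range of $X_0$ and $X_1$. Let $N=X_0^{-1/2}X_1X_0^{-1/2}$ and $X_s=X_0^{1/2}N^sX_0^{1/2}$ for $s\in[0,1]$. Then
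$$0\prec X_s\preceq(1-s)X_0+sX_1\preceq I,\qquad\pm\dot X_s\preceq(\log\lambda)X_s.$$
Write $U=I-X_s$. By the Cauchy–Schwarz inequality,
$$\Big|\frac d{ds}v^\top F(X_s)v\Big|=\Big|\sum_{j=0}^{E-1}(U^jv)^\top\dot X_s\,U^{E-1-j}v\Big|\le\log\lambda\sum_{j=0}^{E-1}v^\top X_sU^{2j}v.$$
Since $\sum_jX_sU^{2j}\preceq\sum_jX_sU^j=F(X_s)$, the right side is at most $(\log\lambda)\,v^\top F(X_s)v$. Integrating the logarithmic derivative proves the claim. ∎

The second lemma supplies the Lyapunov function.

**Lemma 2.** Let $0\prec G\preceq I/2$, and let $B$ satisfy (4). Define
$$Q_n=G^{-1}+n\Big(I+\frac\alpha2G\Big),\qquad V_n(x)=x^\top Q_n^{-1}x,\qquad\mu_n=1+\frac{\gamma+12/n}{n-1}.$$
Then $V_{n-1}(x-Bx)\le\mu_nV_n(x)$ for all $x$ and all $n\ge8$.

*Proof.* The claim says that $\|Q_{n-1}^{-1/2}(I-B)Q_n^{1/2}\|^2\le\mu_n$. By transposition, it is equivalent to
$$(I-B)Q_n(I-B)\preceq\mu_nQ_{n-1}.$$

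Fix $v$ and let $e=(B-\beta G)v$. By (4), $e^\top G^{-1}e\le\gamma\,v^\top Gv$. Work in an eigenbasis of $G$. For a coordinate $j$ with eigenvalue $b$, put
$$s=\frac1n,\qquad\hat b=b+\frac\alpha2b^2,\qquad\omega=s+\hat b\le\frac34.$$
The corresponding entries of $Q_n$ and $Q_{n-1}$ are $n\omega/b$ and $n(\omega-s\hat b)/b$. Convexity of the square gives
$$\frac{n\omega}b\big((1-\beta b)v_j-e_j\big)^2\le\frac{n\omega}b\cdot\frac{(1-\beta b)^2v_j^2}{1-\gamma\omega}+\frac{n\,e_j^2}{\gamma b}.$$
The last terms sum to at most $n\,v^\top Gv$. It therefore suffices to prove
$$\frac{(1-\beta b)^2\omega}{1-\gamma\omega}+b^2\le\mu_n(\omega-s\hat b).\tag{5}$$

Since $\beta^2-\gamma=\alpha^2/4$, the left side of (5) equals $\omega+P/(1-\gamma\omega)$, where
$$\begin{aligned}P&=(\gamma\omega-b)(\omega-b)+\tfrac14\alpha^2b^2\omega\\&=\gamma s^2-\alpha s\hat b+\alpha sb^2\big(\gamma+\tfrac34\alpha\big)-\tfrac14\alpha^2b^3(1-\beta b).\end{aligned}$$
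The last two terms total at most $b(\alpha sb-\alpha^2b^2/8)\le2s^2b\le2s^2\omega$. Using $\frac14\le1-\gamma\omega\le1$, we obtain
$$\frac P{1-\gamma\omega}\le\gamma s^2-\alpha s\hat b+\frac{(\gamma^2+2)s^2\omega}{1-\gamma\omega}\le-s\hat b+(\gamma s+12s^2)\omega.$$
Finally, $\omega\le(\omega-s\hat b)/(1-s)$, which gives (5). ∎

### B. Proof of Theorem 1

Fix the realized sequence of weights.

*Homogeneous losses.* Suppose first that all $y_i=0$, and assume only $\phi hL\le1/2$. Write $A_q=\sum_iq_iX_i^\top X_i$. Then $\theta_t=(I-B_t)\theta_{t-1}$, where $B_t=\sum_k\pi_kF(\eta A_{q^{k,t}})$. Define
$$H=r^{-1/2}\sum_k\pi_kF\big(\eta\sqrt{\varpi W}A_{p^k}\big).$$
We have $\varpi A_{p^k}\preceq A_{q^{k,t}}\preceq WA_{p^k}$. Lemma 1 with $\lambda=r^{-1/2}$ therefore gives $rH\preceq B_t\preceq H$.

Moreover, $EX/2\preceq F(X)\preceq EX$ whenever $0\preceq EX\preceq I$. Thus $\frac h2A_p\preceq H\preceq hA_p$, and $G=\phi H$ satisfies
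$$G\preceq I/2,\qquad\phi h\,\ell(x)\le x^\top Gx\le2\phi h\,\ell(x).\tag{6}$$
The kernel of $G$ affects neither the updates nor the loss, so we restrict to its orthogonal complement.

Apply Lemma 2 in round $t$ with $n=T+8-t$. We have $\sum_{n\ge8}12/(n(n-1))=12/7<\log6$. Hence, for $0\le m\le T$,
$$V_{m+7}(\theta_{T-m})\le6\Big(\frac{T+6}{m+6}\Big)^\gamma V_{T+7}(\theta_0).\tag{7}$$
For $\tau>0$, minimizing in each eigendirection shows that
$$x^\top(G^{-1}+\tau I)^{-1}x=\min_z\{z^\top Gz+\|x-z\|^2/\tau\}.\tag{8}$$
Together with (6) and $\phi>1/2$, this gives $V_{T+7}(\theta_0)\le2\phi h\,\mathcal R_T$. Also $Q_7\preceq6G^{-1}$, so $V_7(\theta_T)\ge\phi h\,\ell(\theta_T)/6$. Taking $m=0$ in (7) yields
$$\ell(\theta_T)\le72(1+T/6)^\gamma\mathcal R_T\le84\,T^\gamma\mathcal R_T.$$

*General losses.* Add a coordinate $\zeta$, use the losses $\frac12\|X_i\theta-\zeta y_i/M\|^2$, and start from $(\theta_0,M)$. Assumption 2 persists by homogeneity and continuity. Since $\phi<2$, the condition $\phi hL\le1/2$ holds for the new losses when $M$ is large.

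Apply the homogeneous bound with comparator $(z,M)$. Each local step changes $\zeta/M$ by $O(M^{-2})$. As $M\to\infty$, the $\theta$-components of the iterates and their losses therefore converge to the original ones. The bound passes to the limit. ∎

### C. Proof of Corollary 1

The same limit reduces the claim to homogeneous losses. For $0\preceq B\preceq I$ and $x^+=x-Bx$,
$$\|x^+-z\|^2+(x^+)^\top Bx^+\le\|x-z\|^2+z^\top Bz.\tag{9}$$
Indeed, in an eigendirection with eigenvalue $b$, the right side exceeds the left by $b(x-z)^2+b^2(1-b)x^2$.

Sum (9) over the last $m$ rounds, and use $rH\preceq B_t\preceq H$ and (8). This gives
$$\frac rm\sum_{t>T-m}\theta_t^\top G\theta_t\le\theta_{T-m}^\top\Big(G^{-1}+\frac m\phi I\Big)^{-1}\theta_{T-m}\le20\,V_{m+7}(\theta_{T-m}).$$
The last step uses $Q_{m+7}\preceq G^{-1}+10mI$. Now apply (7), (6) and the convexity of $\ell$. ∎

For fixed weights, $B_t=B$ is constant and $\theta_t^\top B\theta_t$ is nonincreasing. Summing (9) over all rounds then gives $\ell(\theta_T)=O(\mathcal R_T/r)$, as stated in Section II.

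## Appendix B. Proof of the Matching Lower Bound

### A. Proof Preparations

We design a trajectory first and recover the matrices from it.

**Lemma 3.** Fix $r\in(0,1)$ and $\bar a\in(0,1/4]$. There is $c>0$ such that the following holds for all large $T$ and all $a_*\in(0,1/(2T)]$. There exist

- a diagonal matrix $H$ with first entry $a_*$, whose other entries lie in $[1/(2T),\bar a]$ and do not depend on $a_*$, and
- symmetric matrices $B_1,\dots,B_T$ with $rH\preceq B_t\preceq H-H^2$,

such that the recursion $x_t=(I-B_t)x_{t-1}$, started at the first basis vector, satisfies $x_T^\top Hx_T\ge c\,T^\gamma a_*$.

*Proof.* Constants may depend on $r$ and $\bar a$. We use the eigenvalues $b$ of $G=\phi H$ as parameters. For $0<b\le\sqrt\gamma/8$, let
$$D(b)=\sqrt\gamma\,b-4b^2\ge\tfrac12\sqrt\gamma\,b.$$

*Step 1: feasible transitions.* Let $D=D(G)$. Given $x$ and $x^+$, put $e=(I-\beta G)x-x^+$, and suppose that
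$$e^\top D^{-1}e-x^\top Dx\le0.\tag{10}$$
Then some symmetric $O$ with $\|O\|\le1$ maps $D^{1/2}x$ to $D^{-1/2}e$. A multiple of a reflection, or of the identity, does so. The matrix $B=\beta G+D^{1/2}OD^{1/2}$ satisfies $(I-B)x=x^+$. By (4) and $H^2\preceq4G^2$, it lies between $rH$ and $H-H^2$. It thus suffices to find a trajectory satisfying (10) in every round.

*Step 2: one coordinate.* When $n$ rounds remain, give the coordinate with eigenvalue $b$ the value
$$\xi_n(b)=(1+u)e^{-\alpha u/2},\qquad u=nb.$$
Taylor's formula gives, uniformly in $n\ge1$,
$$e_n(b):=(1-\beta b)\xi_n-\xi_{n-1}=-bu\,e^{-\alpha u/2}+O(b^2\xi_n).$$
The contribution of this coordinate to (10) is $d_n=e_n^2/D-D\xi_n^2$. For a constant $M=M(r)$,
$$\sqrt\gamma\,d_n(b)\le b\big[u^2-\gamma(1+u)^2+Mb(1+u)^2\big]e^{-\alpha u}.\tag{11}$$

*Step 3: superposition.* Set $b_1=\min\{\sqrt\gamma/8,\ \bar a/2,\ \alpha/(3M)\}$. On $(0,b_1)$, use the measure
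$$d\nu=b^{\gamma-2}(1-b/b_1)\,db.$$
Let $\Psi(b)=b^\gamma(1+u)e^{-\alpha u}$. Because $\alpha+\gamma=1$,
$$\Psi'(b)=b^{\gamma-1}\big[\gamma(1+u)^2-u^2\big]e^{-\alpha u}.$$
Integrating (11) by parts therefore gives
$$\sqrt\gamma\int d_n\,d\nu\le-\frac1{b_1}\int_0^{b_1}\Psi\,db+M\int_0^{b_1}(1+u)\Psi\,db.$$
The density proportional to $u^\gamma(1+u)e^{-\alpha u}$ is a mixture of two Gamma densities, so its mean is at most $(\gamma+2)/\alpha$. Truncating it from above lowers the mean. Hence $\int(1+u)\Psi\le(3/\alpha)\int\Psi$. By the choice of $b_1$,
$$\int d_n\,d\nu\le0\qquad\text{for all }n\ge1.$$

*Step 4: truncation.* Discard the coordinates with $b<1/T$. On them $\xi_n\le2$ for $n\le T$, so the integral increases by at most $4T^{-\gamma}/\gamma$.

Next multiply $\xi_n$ by $\chi_n=\min\{1,2(1-n/T)\}$, so that the trajectory starts at zero. Nothing changes for $n\le T/2$. For $n>T/2$, the new error is
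$$\chi_ne_n+(\chi_n-\chi_{n-1})\xi_{n-1}=O(b\,\xi_n),$$
because $b\ge1/T$. Its contribution to (10) is $O(\int b\,\xi_n^2\,d\nu)=O(T^{-\gamma})$.

The left side of (10) is thus at most $O(T^{-\gamma})$ in every round. The final value of $x^\top Gx$ is $\int_{1/T}^{b_1}b\,d\nu$, which is bounded below by a positive constant. Only finitely many integrals of continuous functions are involved. A fine Riemann sum with nodes $b^{(j)}$ and masses $\nu_j$ therefore preserves both bounds. We take the coordinates $\sqrt{\nu_j}\,\chi_n\xi_n(b^{(j)})$.

*Step 5: the first coordinate.* Add a coordinate with eigenvalue $b_*=\phi a_*\le1/T$ and value $\zeta(1-\beta b_*)^t$ after $t$ rounds. Its error is zero, and its square stays at least $\zeta^2/16$. Choose $b_*\zeta^2=M'T^{-\gamma}$ with a large constant $M'$. Then (10) holds in every round.

The quantity $x^\top Gx$ starts at $M'T^{-\gamma}$ and ends above a positive constant. Dividing the trajectory by $\zeta$ completes the proof. ∎

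### B. From Matrices to Classes

*Local steps.* We use the Löwner–Heinz theorem [16]: if $0\preceq X\preceq Y$, then $X^{1/E}\preceq Y^{1/E}$. For $B_t$ as in Lemma 3, define
$$S_t=E\big[I-(I-B_t)^{1/E}\big].$$
For $a\in[0,1]$, we have $(1-ra)^{1/E}\le1-ra/E$ and $(1-a/E)^E\le1-a+a^2$. Consequently,
$$rH\preceq S_t\preceq H,\qquad(I-S_t/E)^E=I-B_t.\tag{12}$$
Letting $E\to\infty$ shows that $-\log(I-B_t)$ lies in the same interval.

*Classes.* Suppose that we are given matrices $rI\preceq Z_1,\dots,Z_n\preceq I$ and an affine map $\rho(\theta)$. Choose $C\ge n\max\{\Lambda,\Lambda/(\Lambda-1)\}$ and set
$$Y_i=\frac{WZ_i-\varpi I}{1-\varpi}\quad(i\le n),\qquad Y_i=\frac{CI-\sum_{j\le n}Y_j}{C-n}\quad(i>n).$$
By (3), $0\preceq Y_i\preceq\Lambda I$ for all $i$, and the mean of the $Y_i$ is $I$. The losses $\ell_i=\rho^\top Y_i\rho/(2h)$ therefore have leverage at most $\Lambda$.

Let $q^t$ put every class except class $t\le n$ at the floor. Then
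$$\ell=\frac{\|\rho\|^2}{2h},\qquad\ell_{q^t}=\frac{\rho^\top Z_t\rho}{2\eta E}.\tag{13}$$
All clients use the same weights, so aggregation has no effect.

### C. Proof of Theorem 2

Apply Lemma 3 with $\bar a=1/(4\Lambda)$, which ensures $hL\le1/4$ below. Put $Z_t=H^{-1/2}S_tH^{-1/2}$, and use $q^t$ in round $t$.

(a) Take $a_*=1/(2T)$, $\rho(\theta)=H^{1/2}\theta$ and $\theta_0=x_0$. By (12) and (13), $\theta_t=x_t$. Here $\theta^*=0$ and $\|\theta_0\|=1$, and
$$\ell(\theta_T)\ge\frac{c\,T^\gamma}{4hT}.$$

(b) In the variable $\rho=H^{1/2}x/\sqrt{a_*}$, a local step reads
$$\rho\leftarrow\rho-HZ_t\rho/E.$$
The run starts at the first basis vector and ends with $\|\rho\|^2\ge cT^\gamma$. Let $a_*\to0$ along a sequence on which all $Z_t$ converge. By continuity, the same statement holds for the limiting $Z_t$ and $H=\operatorname{diag}(0,H')$.

The first coordinate of $\rho$ now stays equal to $1$. The recursion is exactly (2) for the losses (13) with $\rho(\theta)=(1,H'^{1/2}\theta)$. The starting point $\theta_0=0$ minimizes $\ell$, and $\ell(\theta_T)/\ell(\theta_0)\ge cT^\gamma$. ∎

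## Appendix C. Proof of Theorem 3

### A. Proof Preparations

A *relay of exponent $g$* consists of matrices $H\succ0$ and $S_1,\dots,S_N\succeq0$, and orthonormal eigenvectors $v,v'$ of $H$ with eigenvalues $a$ and $\kappa a$. We require $\kappa\ge2$ and
$$\kappa\,\big\langle v',e^{-S_N}\cdots e^{-S_1}v\big\rangle^2>\kappa^g.\tag{14}$$

**Lemma 4.** If $0<g<\gamma(r)$, there is a relay of exponent $g$ with $rH\preceq S_t\preceq H$ for all $t$.

*Proof.* Choose $r'\in(r,1)$ with $\gamma(r')>g$. Apply Lemma 3 with ratio $r'$, horizon $N$ and $a_*=1/(2N)$, and call its diagonal matrix $H_0$. Put $S_t=-\log(I-B_t)$, so that $r'H_0\preceq S_t\preceq H_0$.

Round each entry of $H_0$ up to the grid $a_*(r'/r)^j$, $j\ge0$. The resulting $H$ satisfies $rH\preceq S_t\preceq H$ and has $O(\log N)$ eigenspaces. One of them, with eigenvalue $\kappa a_*$, contains a unit vector $v'$ with
$$\kappa\langle v',x_N\rangle^2\ge c'N^{\gamma(r')}/\log N.$$
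Since $\kappa=O(N)$, the right side exceeds $\max\{2,\kappa^g\}$ for large $N$. Since $\|x_N\|\le1$, it follows that $\kappa\ge2$. In particular, $v'$ is orthogonal to $v=x_0$. ∎

*Chaining a relay.* Take $J$ copies $U_1,\dots,U_J$ of the relay's space. Scale the matrices of copy $j$ by $s_j=s\kappa^{j-J}$, where $s\le1$ is a small constant. Identify $v'$ in $U_j$ with $v$ in $U_{j+1}$, and keep the copies otherwise orthogonal. The eigenvalues agree on the identified vectors, so the copies of $H$ define a single matrix $\mathbf H$.

Copies of equal parity are mutually orthogonal. For each pair $\tau=(t,\text{parity})$, let $\mathbf S_\tau$ act as $s_jS_t$ on every $U_j$ of that parity, and as $\mathbf H$ on the orthogonal complement. There are only $2N$ such matrices, whatever $J$ is.

Start from $v\in U_1$ and run stages $j=1,\dots,J$. In stage $j$, for each $t=1,\dots,N$, spend $\lceil1/s_j\rceil$ rounds with local step $I-\mathbf S_{(t,\,j\bmod2)}/E$.

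At the start of stage $j$, the projection of the state onto $U_j+\dots+U_J$ is a multiple of $v\in U_j$. This follows by induction, because both $U_j$ and its orthogonal complement in that sum are invariant during stage $j$. Also,
$$(I-s_jS_t/E)^{E\lceil1/s_j\rceil}\to e^{-S_t}\qquad(s\to0),$$
uniformly in $j$ and $E$. For small $s$, (14) therefore shows that each stage multiplies the value of $x^\top\mathbf Hx$ on the transmitted component by at least $\kappa^g$.

The stages take at most $2N\kappa^J/s$ rounds. Choose the largest $J$ for which this is at most $T$, so that $\kappa^J=\Theta(T)$. The eigenvalue of the starting vector is then $s_1a=\Theta(1/T)$. Spend the unused rounds at the beginning, with $q=p$. In both realizations below, this shrinks the starting vector by at most a constant factor. The final state thus satisfies
$$\theta_T^\top\mathbf H\theta_T\ge c\,T^{g-1}.\tag{15}$$
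The dimension and the number of changes are $O(J)=O(\log T)$.

### B. Proof of Part (a)

Chain the relay of Lemma 4. Each $\mathbf S_\tau$ lies between $r\mathbf H$ and $\mathbf H$. Apply (13) with $n=2N$, $Z_\tau=\mathbf H^{-1/2}\mathbf S_\tau\mathbf H^{-1/2}$ and $\rho=\mathbf H^{1/2}\theta$. The number of classes is independent of $T$, and a small $s$ ensures $hL\le1/4$. The claim follows from (15). ∎

### C. Proof of Part (b)

Put $\varepsilon=1-\varpi$, so that $r=(1-\varepsilon)/(1+\varepsilon)$. The harmonic and arithmetic means of the weights $1\pm\varepsilon$ are $1-\varepsilon^2$ and $1$. As in a laminate, rapidly relaxing variables let us realize every matrix between these two values.

Since $\sqrt{1-\varepsilon^2}=2\sqrt r/(1+r)$, we have $\gamma(1-\varepsilon^2)=\gamma(r)^2$. Lemma 4 therefore gives a relay of exponent $g$ with
$$S_t=H^{1/2}(I-\varepsilon^2P_t^2)H^{1/2},\qquad0\preceq P_t\preceq I.$$
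Add variables $z_1,\dots,z_N$, each of the same dimension as $x$. Let $\tilde H=H\oplus M^2I$, and let $\tilde S_t$ be the matrix of the quadratic form
$$x^\top Hx+M^2\sum_l\|z_l\|^2+2\varepsilon M\langle H^{1/2}x,P_tz_t\rangle.$$
This form is positive definite, and its Schur complement on $x$ is $S_t$. Hence $\tilde S_t^{-1}\to S_t^{-1}\oplus0$ as $M\to\infty$. The function $\lambda\mapsto e^{-1/\lambda}$, extended by zero at zero, is continuous on $[0,\infty)$. It follows that $e^{-\tilde S_t}\to e^{-S_t}\oplus0$. For a large fixed $M$, we again have a relay of exponent $g$.

Chain this enlarged relay. Write $\rho=\mathbf H^{1/2}\theta=(y,(z_\tau)_\tau)$. Here $y$ collects the rescaled original coordinates, and $z_\tau$ collects the rescaled variables $z_t$ of all copies of one parity. By construction,
$$\theta^\top\mathbf S_\tau\theta=\|\rho\|^2+2\varepsilon\langle y,\mathbf P_\tau z_\tau\rangle$$
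for some matrices with $\|\mathbf P_\tau\|\le1$.

Take one class for each $\sigma\in\{\pm1\}^{2N}$, with loss
$$\ell_\sigma=\frac1{2\eta E}\Big[\Big\|y+\sum_\tau\sigma_\tau\mathbf P_\tau z_\tau\Big\|^2+\sum_\tau\big(\|z_\tau\|^2-\|\mathbf P_\tau z_\tau\|^2\big)\Big].$$
These are nonnegative quadratic forms, and their uniform average is $\|\rho\|^2/(2\eta E)$. Under the weights $w_\sigma=1+\varepsilon\sigma_\tau$, their average is $\theta^\top\mathbf S_\tau\theta/(2\eta E)$, because odd moments of the signs vanish.

These weights have mean one and lie in $[\varpi,2-\varpi]$. They therefore give a feasible run that realizes the chained schedule. A small $s$ ensures $hL\le1/4$, and (15) completes the proof. ∎
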